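\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\tw}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
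\numberwithin{equation}{section}

\title{Necessary and Sufficient Conditions for Scaling Limits\\
of Constant-Stepsize SGD at Flat Minima with Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the steady state of stochastic gradient descent (SGD) with a
constant stepsize $\alpha$ has a scaling limit at a flat minimum, and what the
limit can be. The sample losses are convex, the objective vanishes to order
$m>2$, and the data are only assumed stationary and ergodic, with integrable
gradients. For smooth losses, the rescaled steady-state process has a nonzero
limit as $\alpha\downarrow0$ if and only if the partial sums of the gradient
noise at the minimizer satisfy an invariance principle. Every limit is the
stationary solution of
\[
  dY_t=-h_0(Y_t)\,dt+dZ_t,
\]
where $Z$ is self-similar, of some index $\gamma$, with stationary increments.
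The scale is $\alpha^{(1-\gamma)/(1+\gamma(m-2))}$ up to a slowly varying
factor. This covers Harris, mixing, long-memory and infinite-variance data, and
it extends to nonsmooth losses such as the quantile loss. Flatness is essential.
For the objective $x^2/2$, there are bounded data that obey Donsker's theorem
but whose steady state is not of order $\sqrt\alpha$. For $m=2$ we find the
sharp additional tail condition, which is a moment of the iterated logarithm
$\log^*$.
\end{abstract}

\tableofcontents

\section{Introduction}

When SGD is run with a constant stepsize $\alpha$, its iterates settle into a
random steady state around the minimizer. The basic asymptotic problem is to
find the size and shape of this state as $\alpha\downarrow0$. At a nondegenerate
minimum the classical answer is a Gaussian law of width $\sqrt\alpha$
\cite{Pflug,CMM}.

Zhang, Mao and Mukherjee \cite{ZMM} recently treated minima at which the
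objective vanishes to order $m>2$. They obtained the scale $\alpha^{1/m}$ and
identified the limit as the stationary law of a diffusion with nonlinear drift.
In their theorem the data come from a Markov chain that contracts in one step,
the sample gradients are differentiable, and the noise has finite variance. They
leave Harris and mixing data as an open direction, and they point out that their
motivating example, quantile estimation, lies outside their hypotheses.

This paper identifies all data streams for which such a limit holds. We start
from an arbitrary stationary ergodic stream and show that, at a flat minimum,
the steady-state problem is equivalent to the functional limit problem for a
single random walk, the sum of the sample gradients at the minimizer. This walk
involves neither the algorithm nor the stepsize. Every invariance principle for
it therefore yields a steady-state limit theorem for SGD, and there are no other
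limits.

\paragraph{Challenges and main contributions.}
Without a Markov structure or second moments, one cannot use a Poisson equation
or a drift inequality in expectation. The curvature of the sample losses is
random and may be correlated with the iterate over long periods. Above all, an
invariance principle describes bounded intervals of rescaled time, whereas the
steady state depends on the infinite past.

First, we prove that ergodicity alone brings the iterates to within $o(1)$ of
the minimizer (Theorem~\ref{thm:stability}).

Second, we prove that for $m>2$ any invariance principle for the noise passes to
the steady state (Theorem~\ref{thm:direct}). The reason is that halving the
distance $r$ to the minimizer takes about $\alpha^{-1}r^{2-m}$ steps. Over
dyadic values of $r$ these times form a geometric series. The whole descent from
distance $o(1)$ to the steady-state scale thus fits into a bounded interval of
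rescaled time, which the invariance principle controls.

Third, we prove the converse (Theorem~\ref{thm:converse}). If any spatial
normalization gives a nonzero limit process, then the noise satisfies an
invariance principle, its limit is self-similar, and the normalization is the
one given by the direct theorem.

Finally, we show that the direct implication is false for $m=2$, and we give the
exact summability test on the tails of the partial sums that restores it
(Theorem~\ref{thm:quadratic}). In this sense the non-Gaussian limits at flat
minima are more universal than the classical Gaussian limit.

Table~\ref{tab:summary} lists some consequences.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Gradient noise & Steady-state scale & Driving process\\
\midrule
Any stream obeying Donsker's theorem & $\alpha^{1/m}$ & Brownian motion\\
Long memory, Hurst index $\gamma$ & $\alpha^{(1-\gamma)/(1+\gamma(m-2))}$
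 & e.g.\ fractional Brownian motion\\
Independent, tail index $a\in(1,2)$ & $\alpha^{(a-1)/(m+a-2)}$
 & $a$-stable L\'evy process\\
Random reshuffling & at most $\alpha$ & (upper bound only)\\
\bottomrule
\end{tabular}
\caption{Steady states at a minimum of order $m>2$.}
\label{tab:summary}
\end{table}

\paragraph{Related literature.}
The closest work is \cite{ZMM}. Section~\ref{sec:markov} recovers its main
scaling theorem when the update is the gradient of a loss. That paper also
allows co-coercive updates that are not gradients and proves geometric
ergodicity at fixed $\alpha$, neither of which we address. The flat-minimum
scaling was observed numerically in \cite{CMM} and studied further in
\cite{Wang}. Other recent results on steady-state approximation include
\cite{Seo,ZX}.

Beyond Markov data, Li and Wu \cite{LW} prove Gaussian and Ornstein--Uhlenbeck
limits for least-squares SGD under an $L^2$ projective condition. Finite-horizon
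limits with ergodic inputs go back at least to \cite{BKS}. For long-memory or
heavy-tailed noise, error bounds appear in \cite{AB}, stable limits for
decreasing stepsizes in \cite{BMY}, and tail asymptotics in \cite{LLWW}. To our
knowledge, no steady-state limit at a flat minimum was known for non-Markov,
long-memory or infinite-variance noise, and no converse was known.

Several of our tools are borrowed. The use of convexity to reduce a problem to a
limit theorem for the score is standard in M-estimation \cite{HP,Knight}. Our
stability bound follows Loynes \cite{Loynes}, and the need for a separate
tightness condition when interchanging limits is familiar from heavy-traffic
theory \cite{Szczotka}. Pullback solutions of monotone equations with general
additive noise are studied in \cite{GLR}. The argument that limits of partial
sums are self-similar is Lamperti's \cite{Lamperti}.

\paragraph{Organization.}
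Section~\ref{sec:main} contains the statements and Section~\ref{sec:app} the
examples. Section~\ref{sec:proofs} proves the limit theorems from a few lemmas.
The appendices prove the stability bound and those lemmas, and construct the
counterexample for $m=2$.

\section{Main results}\label{sec:main}

Let $(\xi_n)_{n\in\Z}$ be the data. Let $\ell(x,\xi)$ be a measurable loss that
is convex in $x\in\R^d$, and let $\G(x,\xi)$ be a measurable choice of
subgradient. SGD is the recursion
\begin{equation}\label{eq:sgd}
  X_n=X_{n-1}-\alpha\G(X_{n-1},\xi_n).
\end{equation}
We place the minimizer at the origin and split each loss into a linear part and
a nonnegative convex remainder:
\[
  \zeta_n:=\G(0,\xi_n),\qquad
  B_n(x):=\ell(x,\xi_n)-\ell(0,\xi_n)-\ip{\zeta_n}{x},\qquad H:=\E B_0 .
\]
The noise walk $(S_n)_{n\in\Z}$ is defined by $S_0=0$ and
$S_n-S_{n-1}=-\zeta_n$. The next two assumptions are in force throughout.

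\begin{assumption}[Data]\label{ass:N}\leavevmode
\begin{enumerate}[label=\textbf{(N\arabic*)},leftmargin=3.6em]
\item \textbf{Ergodicity.} The sequence $(\xi_n)$ is stationary and ergodic,
$\E\norm{\zeta_0}<\infty$, and $\E\zeta_0=0$.
\item \textbf{Linear growth.} There are $L>0$ and $M_n=M(\xi_n)\ge0$ with
$\E M_0<\infty$ such that $\norm{\G(x,\xi_n)-\zeta_n}\le L\norm x+M_n$ for all
$x$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Objective]\label{ass:H}
For some $m\ge2$ and some strictly convex $H_0\in C^1(\R^d)$, we have
$r^{-m}H(ry)\to H_0(y)$ as $r\downarrow0$, for every $y$. Write
$h_0:=\nabla H_0$.
\end{assumption}

Thus $H$ is the excess risk, $H_0$ is homogeneous of degree $m$, and both are
positive away from the origin. No lower bound on a Hessian is imposed, either
locally or at infinity. For uniformly Lipschitz gradients one can take $M=0$.

\subsection{Stability under ergodicity alone}

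\begin{theorem}[Stability]\label{thm:stability}
For every $\delta>0$ there are $c,\alpha_0>0$ and a stationary sequence $(Q_n)$
of finite random variables, not depending on $\alpha$, such that for
$\alpha\le\alpha_0$ every solution of \eqref{eq:sgd} satisfies
\[
  \norm{X_n}\le\max\{\delta,\ \norm{X_j}-c\alpha(n-j)\}+\alpha Q_n,
  \qquad j\le n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stability}.

\subsection{Scaling limits at flat minima}

A \emph{scale} is a family $s=s_\alpha>0$ that tends to zero with $\alpha$. The
relaxation time at distance $r$ is $N(r):=1/(\alpha r^{m-2})$. Set
\[
  N=N_\alpha:=N(s),\qquad
  Y^\alpha(t):=\frac{X_{\lfloor Nt\rfloor}}{s},\qquad
  Z^\alpha(t):=\frac{\alpha S_{\lfloor Nt\rfloor}}{s}.
\]
We do not need a unique stationary solution at fixed $\alpha$. The results apply
to every stationary solution and to every sufficiently long run.

\begin{definition}\label{def:eq}
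A family of solutions of \eqref{eq:sgd}, one for each small $\alpha$, is
\emph{equilibrated} if one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Each solution is defined for all $n\in\Z$, and the law of $X_n$ does not
depend on $n$.
\item The solutions start at times $-n_\alpha$ from a tight family of initial
points, which may depend on the data. Moreover $n_\alpha/N\to\infty$ if $m>2$,
and $n_\alpha/(N\log(1/s))\to\infty$ if $m=2$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:cv}
A family $(V^j)$ of c\`adl\`ag processes on $\R$ is \emph{bounded} if
$\sup_{|t|\le T}\norm{V^j(t)}$ is asymptotically tight for every $T$. It is
\emph{regular} if it is bounded and, for all $t$ and all $\eps>0$,
\[
  \lim_{\eta\downarrow0}\limsup_j
  \PP\Bigl(\sup_{|u|\le\eta}\norm{V^j(t+u)-V^j(t)}>\eps\Bigr)=0 .
\]
We write $V^j\cv V$ if the family is regular and its finite-dimensional laws
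converge to those of a c\`adl\`ag process $V$.
\end{definition}

Weak convergence in the Skorokhod $J_1$ or $M_1$ topology, to a process without
fixed jump times, implies $V^j\cv V$; see \cite[Ch.~11--12]{Whitt}.

\begin{definition}\label{def:ip}
The noise satisfies the \emph{invariance principle} $\mathrm{IP}(b,Z)$ if
\begin{equation}\label{eq:ip}
  S_{\lfloor\lambda\,\cdot\,\rfloor}/b(\lambda)\cv Z
  \qquad\text{as }\lambda\to\infty,
\end{equation}
where $b$ is positive, continuous, strictly increasing, regularly varying with
index $\gamma\in(0,1]$, and $b(\lambda)=o(\lambda)$. The \emph{natural scale} is
then defined by
\begin{equation}\label{eq:natural}
  \alpha^{m-1}N\,b(N)^{m-2}=1,\qquad s=\alpha b(N).
\end{equation}
\end{definition}

The conditions on $b$ lose no generality when $Z\not\equiv0$
(Lemma~\ref{lem:lamperti}). At the natural scale we have $N=N(s)$,
$s^{m-1}=b(N)/N\to0$, and $Z^\alpha\cv Z$. For $b(\lambda)=\lambda^\gamma$,
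\begin{equation}\label{eq:exponents}
  s=\alpha^{\frac{1-\gamma}{1+\gamma(m-2)}},\qquad
  N=\alpha^{-\frac{m-1}{1+\gamma(m-2)}} .
\end{equation}

We also need the random curvature at distance $r$ to average out within $N(r)$
steps. Let $\mathcal R(\delta):=\{2^js: j=0,1,\dots,\ 2^js\le\delta\}$. We say
that the scale satisfies \emph{curvature averaging} if, for all $y\in\R^d$ and
$t,\eps>0$,
\begin{equation}\label{eq:C}\tag{C}
  \lim_{\delta\downarrow0}\limsup_{\alpha\downarrow0}
  \PP\Bigl(\max_{r\in\mathcal R(\delta)}
  \Bigl|\frac1{N(r)}\sum_{1\le k\le tN(r)}\frac{B_k(ry)}{r^m}-tH_0(y)\Bigr|
  >\eps\Bigr)=0 .
\end{equation}
For smooth losses this places no restriction on the dependence in the data.

\begin{proposition}\label{prop:C}\leavevmode
\begin{enumerate}[label=\textup{\textbf{(C\arabic*)}},leftmargin=3.6em]
\item Suppose that for every $y$ the variables $r^{-m}B_0(ry)$ converge almost
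surely as $r\downarrow0$ and, for small $r$, are dominated by an integrable
variable. Then \eqref{eq:C} holds for every scale. This applies to additive
noise, where $B_n=H$. It also applies when $m$ is an integer and the losses are
$C^m$ on a fixed ball around $0$, with
$\E\sup_x\norm{\nabla^m\ell(x,\xi_0)}<\infty$ over that ball.
\item Suppose that $\mathrm{IP}(b,Z)$ holds and that, for all $n\ge1$ and all
small $x$,
\[
  \E\Bigl|\sum_{k=1}^n\{B_k(x)-H(x)\}\Bigr|\le\omega(\norm x)\,\norm x\,b(n),
\]
with $\omega$ nondecreasing and $\omega(0+)=0$. Then \eqref{eq:C} holds for the
natural scale.
\end{enumerate}
\end{proposition}

A \emph{steady solution} driven by $Z$ is a c\`adl\`ag process $(Y(t))_{t\in\R}$
whose one-time laws form a tight family and which satisfies
\begin{equation}\label{eq:limit}
  Y(t)-Y(u)=-\int_u^th_0(Y(v))\,dv+Z(t)-Z(u),\qquad u\le t .
\end{equation}

\begin{theorem}[Sufficiency]\label{thm:direct}
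Let $m>2$. Assume $\mathrm{IP}(b,Z)$, and assume \eqref{eq:C} for the natural
scale. Then \eqref{eq:limit} has a unique steady solution $Y$. It is stationary
and is a measurable function of $Z$. Every equilibrated family satisfies
\[
  (Y^\alpha,Z^\alpha)\cv(Y,Z),\qquad\text{and in particular}\qquad
  X_0/s_\alpha\Rightarrow Y(0).
\]
\end{theorem}

\begin{theorem}[Necessity and classification]\label{thm:converse}
Let $m>2$, and let $s_\alpha$ be any scale satisfying \eqref{eq:C}. Suppose that
$Y^\alpha\cv Y\not\equiv0$ for some equilibrated family. Then $\mathrm{IP}(b,Z)$
holds for some $b$ and some nonzero self-similar process $Z$ with stationary
increments. The scale $s_\alpha$ is asymptotic to the natural scale, and $Y$ has
the law of the steady solution driven by $Z$.
\end{theorem}

Under (C1), the two theorems say that a nonzero scaling limit exists if and only
if the noise satisfies a nontrivial invariance principle. They measure time in
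units of the relaxation time. Among power laws, no other clock gives a limit
that moves.

\begin{corollary}\label{cor:clock}
Let $m>2$, assume \textup{(C1)}, and consider solutions as in
Definition~\ref{def:eq}\textup{(i)}. Suppose that
$\alpha^{-\kappa}X_{\lfloor\alpha^{-\nu}\,\cdot\,\rfloor}\cv Y$ with
$\kappa,\nu>0$, and that the paths of $Y$ are not almost surely constant. Then
$\nu=1+\kappa(m-2)$, and Theorem~\ref{thm:converse} applies with
$\gamma=(1-\kappa)/\nu$.
\end{corollary}

\begin{remark}
Every c\`adl\`ag self-similar process $Z$ of index $\gamma\in(0,1)$ with
stationary increments occurs, provided its unit increments are ergodic and
integrable: take additive noise with $S_n=Z(n)$. For $b(\lambda)=\sqrt\lambda$,
any number of steps much larger than $\alpha^{-(2-2/m)}$ suffices to reach the
limit law. The contraction in \cite[Theorem~2.7]{ZMM} acts on the longer time
scale $\alpha^{-(m-1)}$.
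\end{remark}

\subsection{Quadratic minima}

Define the tower $\tw_0=1$, $\tw_{j+1}=2^{\tw_j}$, and the tail function
\[
  \psi(K):=\sup_{n\ge1}\PP\Bigl(\max_{1\le k\le n}(\norm{S_k}+M_k)>Kb(n)\Bigr).
\]

\begin{theorem}[A sharp test for $m=2$]\label{thm:quadratic}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Theorem~\ref{thm:direct} holds for $m=2$ under the additional hypothesis
$\sum_j\psi(\tw_j)<\infty$.
\item Let $\psi_0:[1,\infty)\to(0,1]$ be nonincreasing and tend to zero, with
$\sum_j\psi_0(\tw_j)=\infty$. There is a bounded, centered, stationary ergodic
real sequence $(\xi_n)$ such that the following holds for
$\ell(x,\xi)=x^2/2+\xi x$, $M=0$ and $b(\lambda)=\sqrt\lambda$. The walk $S$
obeys Donsker's theorem with a standard Brownian limit, and
$\psi(K)\le3\psi_0(K)+16K^{-2}$. Nevertheless the stationary solution satisfies
$|X_0|/\sqrt\alpha\to\infty$ in probability along a sequence
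$\alpha\downarrow0$.
\end{enumerate}
\end{theorem}

The hypothesis in (a) says that a variable with tail $\psi$ has a finite
$\log^*$ moment, where $\log^*$ is the inverse of the tower. It holds, for
instance, if $\psi(K)=O(1/\log\log K)$.

\section{Applications}\label{sec:app}

\subsection{Markovian and mixing data}\label{sec:markov}

\paragraph{Harris and mixing streams.}
Let $m>2$ and assume (C1). Consider any stationary ergodic stream, for example a
positive Harris chain in equilibrium, and a covariance matrix $\Sigma\neq0$. By
Theorems~\ref{thm:direct} and~\ref{thm:converse}, the steady-state process at
scale $\alpha^{1/m}$ converges to the stationary solution of
\begin{equation}\label{eq:diffusion}
  dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}dW_t
\end{equation}
if and only if $S_{\lfloor\lambda\cdot\rfloor}/\sqrt\lambda\cv\Sigma^{1/2}W$,
where $W$ is standard Brownian motion. For such losses, this settles the
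scaling-limit part of the question on Harris and mixing data in
\cite[Section~5]{ZMM}.

One sufficient condition is that $\zeta_0\in L^2$ and
$\sum_nn^{-3/2}\norm{\E[S_n\mid\xi_k,k\le0]}_{L^2}<\infty$. Peligrad and Utev
\cite{PU} show that this gives Donsker's theorem together with
$\E\max_{k\le n}\norm{S_k}^2=O(n)$. Hence it also covers $m=2$ when $M_0\in L^2$.

\paragraph{Contractive chains.}
Assume the hypotheses of \cite[Theorem~2.13]{ZMM}, with an update that is the
gradient of a loss. Co-coercivity gives convexity and (N2) with $M=0$. The
stationary driving chain is ergodic because its invariant law is unique, and
$H_0$ is strictly convex by \cite[Appendix~B.7]{ZMM}.

Put $g_x=\G(x,\cdot)-\nabla H(x)$. By \cite[Lemma~4.6 and Appendix~B.3]{ZMM},
$g_x(\xi_n)$ is a stationary martingale difference plus
$\chi_x(\xi_{n-1})-\chi_x(\xi_n)$, where $g_0,\chi_0\in L^2$ and
$\norm{g_x-g_0}_{L^2}+\norm{\chi_x-\chi_0}_{L^2}=O(\norm x^{1/2})$ as $x\to0$.
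At $x=0$, the martingale invariance principle and Doob's inequality give
Donsker's theorem and $\psi(K)=O(K^{-2})$. The identity
$B_n(x)-H(x)=\int_0^1\ip x{(g_{ux}-g_0)(\xi_n)}du$ gives (C2). So that theorem
follows from ours for all $m\ge2$.

\subsection{Quantile estimation}

Let $\xi_0$ have distribution function $F$, where for some $m>2$ and $c_\pm>0$,
\[
  F(u)-\tau=c_+u_+^{m-1}-c_-u_-^{m-1}+o(|u|^{m-1}),\qquad u\to0 .
\]
Quantile SGD uses the discontinuous subgradient $\G(x,\xi)=\1_{\{\xi\le x\}}-\tau$.
Here $M=1$ and
\[
  H_0(y)=\frac{c_+y_+^m+c_-y_-^m}{m},\qquad
  B_n(x)=\int_0^x(\1_{\{\xi_n\le u\}}-\1_{\{\xi_n\le0\}})\,du .
\]

\paragraph{Short memory.}
Suppose that the strong mixing coefficients $a(k)$ are summable. For an interval
$I$, the covariance of $\1_{\{\xi_0\in I\}}$ and $\1_{\{\xi_k\in I\}}$ is at
most $a(k)\wedge\PP(\xi_0\in I)$ in absolute value. Therefore
\[
  \E\Bigl|\sum_{k=1}^n\{B_k(x)-H(x)\}\Bigr|
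  \le|x|\Bigl(2n\sum_{k\ge0}a(k)\wedge|F(x)-\tau|\Bigr)^{1/2},
\]
which gives (C2) by dominated convergence. Bounded sequences with summable
mixing coefficients obey Donsker's theorem \cite{DMR}. If the asymptotic variance
$\Sigma$ is positive, then $\alpha^{-1/m}X_0$ converges to the law with density
proportional to $\exp(-2H_0/\Sigma)$. This proves, for the standard quantile
recursion, the limit law explored numerically in \cite[Section~3.1]{ZMM}.

\paragraph{Long memory.}
Let $\xi_n$ be a strictly increasing function of a stationary Gaussian sequence
with correlations $\varrho(k)\sim ck^{2\gamma-2}$, where $c>0$ and
$1/2<\gamma<1$. The variable $\zeta_n$ has Hermite rank one, so by \cite{Taqqu}
$\mathrm{IP}(\lambda^\gamma,Z)$ holds with $Z$ a multiple of fractional Brownian
motion. The Hermite expansion gives
\[
  |\mathrm{Cov}(B_0(x),B_k(x))|\le|\varrho(k)|\,\E B_0(x)^2
  \le|\varrho(k)|\,x^2|F(x)-\tau|,
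\]
and (C2) follows. The scale is \eqref{eq:exponents}, which is polynomially
larger than $\alpha^{1/m}$.

\subsection{Heavy tails and reshuffling}

Let $m>2$ and assume (C1). If the $\zeta_n$ are independent and in the normal
domain of attraction of an $a$-stable law with $1<a<2$, then
Theorem~\ref{thm:direct} applies with $\gamma=1/a$ and a stable L\'evy process
$Z$. This holds even if $H$ grows only linearly at infinity.

Random reshuffling of a finite data set is stationary and ergodic once the
position within the epoch is chosen uniformly. Its walk $S$ is bounded.
Proposition~\ref{prop:tight} below, with $s=\alpha$, then gives
$X_0=O_{\PP}(\alpha)$ however flat the minimum is.

\section{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:tools} states four lemmas, which are proved together with
Proposition~\ref{prop:C} in Appendix~\ref{app:lemmas}. The remaining subsections
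derive the limit theorems. Everything in Sections~\ref{sec:tools}
and~\ref{sec:flat} applies equally along a sequence of pairs
$(\alpha,s)\to(0,0)$.

\subsection{Averaging and descent}\label{sec:tools}

Write $D_n:=\G(X_{n-1},\xi_n)-\zeta_n$, a subgradient of $B_n$ at $X_{n-1}$.
Since $B_n\ge0=B_n(0)$,
\begin{equation}\label{eq:sub}
  \ip{D_n}{X_{n-1}}\ge B_n(X_{n-1})\ge0,\qquad
  \ip{D_n}z\le B_n(z)+\ip{D_n}{X_{n-1}}\quad(z\in\R^d).
\end{equation}
By (N2), $B_n(z)\le L\norm z^2/2+M_n\norm z$. Taking $z=D_n/(2L)$ shows that
\begin{equation}\label{eq:dich}
  \text{either}\quad\norm{D_n}\le2M_n\quad\text{or}\quad
  \norm{D_n}^2\le8L\ip{D_n}{X_{n-1}} .
\end{equation}
For an equilibrated family and deterministic times $k_\alpha$,
Theorem~\ref{thm:stability} gives
\begin{equation}\label{eq:small}
  X_{k_\alpha}\to0\quad\text{in probability}.
\end{equation}
In case (i) of Definition~\ref{def:eq}, let $j\to-\infty$ at fixed $\alpha$. In
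case (ii), take $j=-n_\alpha$. This requires
$\alpha(n_\alpha+k_\alpha)\to\infty$, which holds at all times used below.

The first lemma replaces the random subgradients by $h_0$. It allows arbitrary
dependence between the path and the convex functions.

\begin{lemma}[Averaging]\label{lem:avg}
Fix an interval $[t_-,t_+]$ and let $N_j\to\infty$. Let $\phi^j_k\ge0$ be random
convex functions such that, for $y\in\Q^d$ and $t<t'$ in the interval,
\[
  \sum_{tN_j<k\le t'N_j}\phi^j_k(y)\to(t'-t)H_0(y)\quad\text{in probability}.
\]
Let $Y^j(t)=y^j_{\lfloor tN_j\rfloor}$ be a bounded family, let
$p^j_k\in\partial\phi^j_k(y^j_{k-1})$, and set
$A^j(t):=\sum_{t_-N_j<k\le tN_j}p^j_k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The family $(A^j)$ is tight, and its limit points are continuous.
\item If $(Y^j)$ is regular, then $A^j(t)-\int_{t_-}^th_0(Y^j(u))\,du\to0$ in
probability for each $t$.
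\end{enumerate}
\end{lemma}

For SGD we take $\phi_k(y)=\alpha s^{-2}B_k(sy)$, $y_k=X_k/s$ and
$p_k=\alpha D_k/s$. The hypothesis on $\phi_k$ follows from \eqref{eq:C},
stationarity and $B_k\ge0$. The recursion becomes
\begin{equation}\label{eq:decomp}
  Y^\alpha(t)-Y^\alpha(t_-)=-A^\alpha(t)+Z^\alpha(t)-Z^\alpha(t_-).
\end{equation}

We will also use the following property of a regular family $(V^j)$. By Fatou's
lemma and dominated convergence,
\[
  \lim_{\eta\downarrow0}\limsup_j\E\int_{-T}^T
  1\wedge\sup_{|u|\le\eta}\norm{V^j(t+u)-V^j(t)}\,dt=0 .
\]
Divide a compact interval into cells of length $\eta$, and call a cell
\emph{rough} if $V^j$ oscillates by more than $\eps$ on its closure. The last
display implies that, for every $\eps>0$,
\begin{equation}\label{eq:rough}
  \lim_{\eta\downarrow0}\limsup_j\E[\text{total length of the rough cells}]=0 .
\end{equation}
Hence $\int h_0(V^j)$ is approximated in probability by its Riemann sums. If the
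values of $V^j$ on the grids converge in law to those of a c\`adl\`ag process,
the integrals converge jointly with them.

The second lemma is deterministic.

\begin{lemma}[Descent]\label{lem:descent}
There are $T_*\ge1$, $\eps_*\in(0,1/4)$ and a finite set $F_*\subset\Q^d$ with
the following property. Let $N\ge1/\eps_*$ and $n=\lfloor T_*N\rfloor$, and let
$\phi_1,\dots,\phi_n\ge0$ be convex functions with
\begin{equation}\label{eq:good}
  \Bigl|\sum_{i=1}^k\phi_i(y)-\frac kNH_0(y)\Bigr|\le\eps_*,
  \qquad k\le n,\ y\in F_* .
\end{equation}
Suppose that $u_{k-1}-u_k\in\partial\phi_k(u_{k-1}+z_{k-1})$ for $1\le k\le n$,
where $\norm{u_0}\le1$ and all $\norm{z_k}\le\eps_*$. Then
$\max_{k\le n}\norm{u_k}\le2$ and $\norm{u_n}\le1/4$.
\end{lemma}

An \emph{$r$-window} is a run of $\lfloor T_*N(r)\rfloor$ consecutive steps. It
is \emph{good} if its functions $\alpha r^{-2}B_k(r\,\cdot)$ satisfy
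\eqref{eq:good} with $N=N(r)$. The sums in \eqref{eq:C} are monotone in $t$, so
\eqref{eq:C} holds uniformly for bounded $t$. With stationarity this gives the
following statement.
\begin{itemize}[leftmargin=3em]
\item[(W)] Given $T,\eta>0$, there is $\delta\in(0,1]$ such that, for small
$\alpha$ and any deterministic $k_0$, the following event has probability at
least $1-\eta$: for every $r\in\mathcal R(\delta)$, all $r$-windows contained in
$[k_0,k_0+TN(r)]$ are good.
\end{itemize}

\begin{lemma}[Uniqueness]\label{lem:unique}
Let $Z$ be c\`adl\`ag with stationary increments. For every $T$,
\eqref{eq:limit} has a unique solution $Y^{(T)}$ on $[-T,\infty)$ with
$Y^{(T)}(-T)=0$. Every steady solution satisfies
$Y(t)=\lim_{T\to\infty}Y^{(T)}(t)$ in probability. In particular a steady
solution is unique, stationary, and a measurable function of $Z$.
\end{lemma}

\begin{lemma}[Lamperti]\label{lem:lamperti}
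Suppose that \eqref{eq:ip} holds for a measurable $b>0$ and some $Z\not\equiv0$.
Then $b$ is regularly varying with an index $\gamma\in(0,1]$,
$b(\lambda)=o(\lambda)$, and $Z$ is self-similar of index $\gamma$ with
stationary increments. One may replace $b$ by an asymptotically equivalent
function that is continuous and strictly increasing.
\end{lemma}

\subsection{Analysis of flat minima}\label{sec:flat}

The main step is to prove that, for every $T>0$,
\begin{equation}\label{eq:tight}
  \lim_{R\to\infty}\ \sup_{t_0\in\R}\ \limsup_{\alpha\downarrow0}
  \PP\Bigl(\sup_{t_0\le t\le t_0+T}\norm{Y^\alpha(t)}>R\Bigr)=0 .
\end{equation}

\begin{proposition}\label{prop:tight}
Let $m>2$. If the scale satisfies \eqref{eq:C} and $(Z^\alpha)$ is bounded, then
every equilibrated family satisfies \eqref{eq:tight}.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and put
\[
  C_m:=\frac{T_*}{1-2^{2-m}},\qquad T':=C_m+T+T_*+2,\qquad
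  k_0:=\lfloor(t_0-C_m-1)N\rfloor .
\]
By stationarity there is $K$, independent of $t_0$, such that for small $\alpha$
\[
  \alpha\norm{S_k-S_l}\le Ks\quad\text{for all }k,l\in[k_0,k_0+T'N]
\]
with probability at least $1-\eta$. Choose $j_0\ge0$ with $2^{j_0}\eps_*\ge K$,
and set $r_0:=2^{j_0}s$. Apply (W) with the constant $2^{j_0(m-2)}T'$ to obtain
$\delta$, and set $r_1:=\max\mathcal R(\delta)\ge\delta/2$. By \eqref{eq:small},
$\norm{X_{k_0}}\le r_1$ with probability tending to one. We work on the
intersection of these three events.

Consider a good $r$-window inside $[k_0,k_0+T'N]$ with $r\ge r_0$. Suppose that
it starts at time $l$ and that $\norm{X_l}\le r$. Lemma~\ref{lem:descent} applies
with $z_k=\alpha(S_{l+k}-S_l)/r$ and $u_k=X_{l+k}/r-z_k$. It shows that
$\norm X\le3r$ throughout the window and $\norm X\le r/2$ at its end.

Starting at $k_0$, place consecutive windows with $r=r_1,r_1/2,\dots,r_0$. Then
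continue with $r_0$-windows until time $(t_0+T)N$ is reached. The first
$r$-window ends no later than
\[
  k_0+T_*\sum_{i\ge0}N(2^ir)=k_0+C_mN(r).
\]
This is where $m>2$ is used. All windows end by
$k_0+T'N=k_0+2^{j_0(m-2)}T'N(r_0)$. By (W) they are all good. Induction over the
windows gives $\norm{X_k}\le3r_0$ for $k_0+C_mN\le k\le(t_0+T)N$. So for
$R=3\cdot2^{j_0}$ the upper limit in \eqref{eq:tight} is at most $2\eta$, for
every $t_0$.
\end{proof}

\begin{proposition}\label{prop:identify}
Let $m\ge2$. If \eqref{eq:C} and \eqref{eq:tight} hold and $Z^\alpha\cv Z$, then
a steady solution $Y$ exists and $(Y^\alpha,Z^\alpha)\cv(Y,Z)$.
\end{proposition}

\begin{proof}
The process $Z$ inherits stationary increments from $S$. By \eqref{eq:tight},
\eqref{eq:decomp} and Lemma~\ref{lem:avg}(i), the processes
$U^\alpha:=Y^\alpha-Z^\alpha$ are tight on compact intervals, with continuous
limit points. Hence $(Y^\alpha)$ is regular, and Lemma~\ref{lem:avg}(ii) gives
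\[
  U^\alpha(t)-U^\alpha(u)+\int_u^th_0(Y^\alpha(v))\,dv\to0
  \quad\text{in probability}.
\]
Let $\mathbb T\supset\Q$ be any countable set of times. Along a subsequence,
$(U^\alpha,Z^\alpha|_{\mathbb T})$ converges in law to a pair
$(U,Z|_{\mathbb T})$, and we recover $Z$ by right continuity. By
\eqref{eq:rough}, the process $Y:=U+Z$ satisfies \eqref{eq:limit} at rational
times. Since $U$ is continuous, it does so at all times. Its one-time laws are
tight by \eqref{eq:tight} and right continuity. Thus $Y$ is a steady solution,
and Lemma~\ref{lem:unique} determines the law of $(Y,Z)$ independently of the
subsequence and of $\mathbb T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
At the natural scale $Z^\alpha\cv Z$. Combine Propositions~\ref{prop:tight}
and~\ref{prop:identify} with Lemma~\ref{lem:unique}.
\end{proof}

\subsection{Analysis of the converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
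Lemma~\ref{lem:avg}, \eqref{eq:decomp} and \eqref{eq:rough} give
\[
  Z^\alpha\cv Z,\qquad Z(t):=Y(t)-Y(0)+\int_0^th_0(Y(v))\,dv .
\]
By Propositions~\ref{prop:tight} and~\ref{prop:identify}, $Y$ has the law of the
steady solution driven by $Z$. Since $Y\not\equiv0$, it follows that
$Z\not\equiv0$ and $\PP(Y(0)\ne0)>0$.

So far the walk converges only along the lengths $N_\alpha$, and these might
have large gaps. We exclude this by applying the direct result again. Let
$\alpha_j,\alpha_j'\to0$ with $\alpha_j/\alpha_j'\to1$, and let $s_j,s_j'$ be
the corresponding scales. We claim that $s_j/s_j'\to1$. Exchanging labels where
necessary, assume $s_j\ge s_j'$.

Consider the solution with stepsize $\alpha_j'$ at the scale $s_j$. Its
relaxation time is $(\alpha_j/\alpha_j')N_{\alpha_j}\le N_{\alpha_j'}$, so it is
still equilibrated. Condition \eqref{eq:C} holds for $(\alpha_j',s_j)$, because
it holds for $(\alpha_j,s_j)$ locally uniformly in $t$. The rescaled noise is
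$t\mapsto(\alpha_j'/\alpha_j)Z^{\alpha_j}(t\alpha_j/\alpha_j')$, which converges
to $Z$ by regularity. The two propositions now show that this solution satisfies
$X_0/s_j\Rightarrow Y(0)$. By hypothesis it also satisfies
$X_0/s_j'\Rightarrow Y(0)$. As the limit is nonzero, the claim follows.

Consequently $N_{1/(j+1)}/N_{1/j}\to1$. For large $\lambda$, let $j(\lambda)$ be
the least $j$ with $N_{1/j}\ge\lambda$, and set
$b(\lambda):=j(\lambda)\,s_{1/j(\lambda)}$. Then
$N_{1/j(\lambda)}/\lambda\to1$, and regularity gives \eqref{eq:ip}. By
Lemma~\ref{lem:lamperti}, $\mathrm{IP}(b,Z)$ holds after replacing $b$ by an
equivalent function, and $Z$ is self-similar.

Finally, $S_{\lfloor N_\alpha\cdot\rfloor}$ has the same nonzero limit under the
normalizations $s_\alpha/\alpha$ and $b(N_\alpha)$. Hence
$s_\alpha\sim\alpha b(N_\alpha)$ and
$\alpha^{m-1}N_\alpha b(N_\alpha)^{m-2}\to1$. The function
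$\lambda b(\lambda)^{m-2}$ is regularly varying with positive index, so
$N_\alpha$ and $s_\alpha$ are asymptotic to the solution of \eqref{eq:natural}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
Put $s=\alpha^\kappa$, $\lambda=\alpha^{-\nu}$ and $\theta=\alpha\lambda s^{m-2}$.
By (C1) and the ergodic theorem, Lemma~\ref{lem:avg} applies with time unit
$\lambda$ and $\phi_k=\lambda^{-1}s^{-m}B_k(s\,\cdot)$. The recursion reads
\[
  \frac{\alpha S_{\lfloor\lambda t\rfloor}}s
  =\frac{X_{\lfloor\lambda t\rfloor}-X_0}s+\theta\{A(t)-A(0)\}.
\]
All the variables $Y(t)$ have the same law.

If $\theta\to0$, then \eqref{eq:ip} holds with $Z=Y-Y(0)\not\equiv0$. The
one-time laws of $Z$ are tight, which contradicts self-similarity with a
positive index.

If $\theta\to\infty$, divide by $\theta$. Then \eqref{eq:ip} holds with
$Z(t)=\int_0^th_0(Y)$, which is nonzero because $h_0$ is injective. Taking right
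derivatives in the self-similarity relation shows that $h_0(Y(c\,\cdot))$ has
the law of $c^{\gamma-1}h_0(Y(\cdot))$. Evaluation at time zero forces
$\gamma=1$. Letting $c\downarrow0$ then shows that $Y$ is constant, a
contradiction.

Since $\theta$ is a power of $\alpha$, it must equal $1$. Then
$s/\alpha=\lambda^{(1-\kappa)/\nu}$, which gives the value of $\gamma$.
\end{proof}

\subsection{Analysis of quadratic minima}

When $m=2$, every halving takes about $1/\alpha$ steps, and the descent no
longer fits into a bounded interval. We split it into stages, each about as long
as the logarithm of the previous one.

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(a)]
By Proposition~\ref{prop:identify} it suffices to prove \eqref{eq:tight}. We
begin with a bound that does not require good windows. Let
$U_k:=X_k-\alpha(S_k-S_l)$ for a fixed $l$, so that $U_k=U_{k-1}-\alpha D_k$.
Suppose that $\norm{U_{k-1}-X_{k-1}}\le\sigma$, $\alpha M_k\le\sigma$ and
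$8\alpha L\le1$. By \eqref{eq:dich},
$\alpha\norm{D_k}^2\le\ip{D_k}{X_{k-1}}+2\sigma\norm{D_k}$. Together with
\eqref{eq:sub} this gives
\begin{equation}\label{eq:growth}
  \norm{U_k}^2-\norm{U_{k-1}}^2
  \le\alpha\{4\sigma\norm{D_k}-\ip{D_k}{X_{k-1}}\}
  \le\alpha\max_{\norm z\le4\sigma}B_k(z).
\end{equation}
By convexity, the maximum is at most the sum of $B_k$ over the $2d$ points
$\pm4\sqrt d\,\sigma e_i$. Its mean is therefore at most $C\sigma^2$ for
$\sigma\le1$.

\emph{The stages.}
All windows now have length $n_*=\lfloor T_*/\alpha\rfloor$. Number consecutive
windows $1,2,\dots$ backward from time $\lceil(t_0+T)N\rceil$. Fix $\eta>0$ and
a large constant $a_*\ge T+1$. Set
\[
  a_0:=1/s,\qquad a_{i+1}:=8\lceil\log_2a_i\rceil,
\]
and let $I$ be the first index with $a_{I+1}<a_*$. For small $\alpha$ we have
$I\ge2$. For large $a_*$ we have $a_{i+1}\le a_i/4$ when $i\le I$, and
$a_{i+2}<\log_2a_i$ when $i<I$. For $1\le i<I$, stage $i$ consists of the
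windows $a_i,\dots,a_{i+1}+1$. Stage $I$ consists of the windows
$a_I,\dots,1$, and it covers the interval in \eqref{eq:tight}. Let $l_i$ be the
starting time of stage $i$.

By Potter's bound \cite[Theorem~1.5.6]{BGT}, $b(an_*)\le C_1a^2b(1/\alpha)$ for
$a\ge1$ and small $\alpha$. Put $\sigma_i:=C_1a_i^3s$ and $\rho_i:=a_i^4s$.
Taking $a_*\ge C_1/\eps_*$ ensures $\sigma_i\le\eps_*\rho_i$. Note that
$\rho_i\le\rho_1\to0$. Take $\delta$ from (W) with the constant $T_*$, and call
a window good if it is good for every $r\in\mathcal R(\delta)$. Consider four
events.
\begin{enumerate}[label=(E\arabic*),leftmargin=3.2em]
\item $\norm{X_{l_1}}\le\delta/4$. By \eqref{eq:small}, this fails with
probability $o(1)$.
\item For every $q$, at most $q/4$ of the windows $1,\dots,q$ are not good. By
(W) and the maximal ergodic inequality, this fails with probability at most
$4\eta$.
\item In each stage $i$, $\alpha(\norm{S_k-S_{l_i}}+M_k)\le\sigma_i$ at every
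step $k$. This fails with probability at most $\sum_{i=1}^I\psi(a_i)$.
\item In each stage $i$, $\alpha\sum_k\max_{\norm z\le4\sigma_i}B_k(z)\le\rho_i^2$.
The left side has mean at most $Ca_i^7s^2$, so this fails with probability at
most $\sum_{i=1}^IC/a_i\le2C/a_*$.
\end{enumerate}
Each interval $[\tw_j,\tw_{j+1})$ contains at most two of $a_1,\dots,a_I$, so
\[
  \sum_{i=1}^I\psi(a_i)\le2\sum_{j:\,\tw_{j+1}>a_*}\psi(\tw_j).
\]
Hence, for large $a_*$ and then small $\alpha$, all four events hold with
probability at least $1-5\eta$. We work on their intersection.

\emph{One stage.}
Use $l=l_i$ in the definition of $U$, and suppose that
$\norm{X_{l_i}}\le\delta/4$. By \eqref{eq:growth} and (E4), the positive
increments of $\norm U^2$ during stage $i$ add up to at most $\rho_i^2$. In
particular $\norm U\le\delta/2$. At the start of a good window, choose the least
$r\in\mathcal R(\delta)$ with $r\ge\max\{\norm U,\rho_i\}$. By
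Lemma~\ref{lem:descent}, the value $U'$ at the end of the window satisfies
\[
  \norm{U'}\le r/4\le\tfrac12\max\{\norm U,\rho_i\}.
\]
By induction over the windows, once $g$ good windows have passed we have
$\norm U^2\le4^{-g}\norm{X_{l_i}}^2+\rho_i^2+\Gamma$, where
$\Gamma\le\rho_i^2$ is the sum of the positive increments so far. By (E2), a
stage $i<I$ contains at least $a_i/2$ good windows. Therefore
\[
  \norm{X_{l_{i+1}}}\le2^{-a_i/2}\norm{X_{l_i}}+2\rho_i
  \le a_{i-1}^{-4}\norm{X_{l_i}}+2\rho_i .
\]

\emph{Conclusion.}
Starting from (E1), induction gives $\norm{X_{l_{i+1}}}\le3\rho_i\le\delta/4$ for
$1\le i<I$. Throughout stage $I$ we then have
$\norm X\le3\rho_{I-1}+2\rho_I$. Since $a_I\le2^{a_*/8}$ and
$a_{I-1}\le2^{a_I/8}$, this is at most $Rs$, where $R$ depends only on $a_*$.
This proves \eqref{eq:tight}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:counter}.

\section{Conclusion}

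At a flat minimum with smooth convex losses, the data influence the
small-stepsize steady state only through the scaling limit of the gradient sums
at the minimizer. A scaling limit for either object gives one for the other. The
diffusion limit of \cite{ZMM} is the Brownian case of this correspondence. At a
quadratic minimum the correspondence needs an additional tail condition, whose
sharp form is a $\log^*$ moment.

Our results give no rate of convergence, and they use convexity of the
individual losses and a common flatness exponent in all directions. It remains
open what happens under long-memory or heavy-tailed noise when only the
objective is convex, or when directions with different exponents interact.

\appendix

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Assume $16\alpha L\le1$, and put $W_n:=\norm{\zeta_n}+M_n$, $w:=\E W_0+1$ and
$\rho:=\delta/2$. In the second case of \eqref{eq:dich} we have
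$\norm{X_{n-1}-\alpha D_n}\le\norm{X_{n-1}}$. So in both cases
\begin{equation}\label{eq:crude}
  \norm{X_n}\le\norm{X_{n-1}}+2\alpha W_n .
\end{equation}
Also $\norm{\zeta_n+D_n}^2\le8W_n^2+16L\ip{D_n}{X_{n-1}}$, whence
\[
  \norm{X_n}^2\le\norm{X_{n-1}}^2-2\alpha\ip{\zeta_n}{X_{n-1}}
  -\alpha\ip{D_n}{X_{n-1}}+8\alpha^2W_n^2 .
\]
Suppose $\norm{X_{n-1}}\ge\rho$, and let $e=X_{n-1}/\norm{X_{n-1}}$. By
\eqref{eq:sub} and convexity, $\ip{D_n}e\ge B_n(\rho e)/\rho$. The inequality
$u\le v+(u^2-v^2)/(2v)$ for $v>0$ then gives
\begin{equation}\label{eq:fine}
  \norm{X_n}\le\norm{X_{n-1}}-\alpha f_n(e)+\frac{4\alpha^2W_n^2}\rho,
  \qquad f_n(e):=\ip{\zeta_n}e+\frac{B_n(\rho e)}{2\rho}.
\end{equation}
On the unit sphere, $f_n$ is Lipschitz with the integrable constant $W_n+L\rho$.
Its mean $H(\rho e)/(2\rho)$ is at least $4c$ for some $c>0$.

For an integer $J$, call a time $i$ \emph{typical} if
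\[
  \min_{\norm e=1}\sum_{k=i+1}^{i+J}f_k(e)\ge3cJ
  \qquad\text{and}\qquad\sum_{k=i+1}^{i+J}W_k\le wJ .
\]
By the ergodic theorem and a finite net of the sphere, this has probability
tending to one as $J\to\infty$. Fix $J$ so large that
$V_i:=(2c+2W_{i+1})\1_{\{i\text{ not typical}\}}$ has mean less than $c$.
Constants $C$ below may depend on $J$ and $\delta$.

Let $i$ be typical and $\norm{X_i}\ge\delta$. By (N2) and \eqref{eq:crude},
$\norm{X_{i+k}-X_i}\le C\alpha\norm{X_i}$ for $k\le J$. For small $\alpha$ these
iterates therefore have norm at least $\rho$, and their directions are within
$C\alpha$ of that of $X_i$. Summing \eqref{eq:fine} gives
\begin{equation}\label{eq:block}
  \norm{X_{i+J}}\le\norm{X_i}-3cJ\alpha+C\alpha^2\le\norm{X_i}-2cJ\alpha .
\end{equation}

Let $i_0$ be the last time in $[j,n]$ with $\norm{X_{i_0}}\le\delta$, or
$i_0=j$ if there is none. Move from $i_0$ to $n$ as follows. From a typical time
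$i>i_0$ with $i+J\le n$, advance by $J$ and use \eqref{eq:block}. From any other
time, advance by one and use \eqref{eq:crude}. A single step from a nontypical
time increases the norm by at most $\alpha(V_i-2c)$. There are at most $J$
single steps from typical times, and each increases it by at most $2\alpha wJ$.
Thus
\[
  \norm{X_n}\le\norm{X_{i_0}}+\alpha\sum_{i=i_0}^{n-1}(V_i-2c)+C\alpha .
\]
The theorem follows with $Q_n:=C+\sup_{l\le n}\sum_{i=l}^{n-1}(V_i-c)$, which is
almost surely finite by the ergodic theorem.\qed

\section{Auxiliary estimates}\label{app:lemmas}

\subsection{Proof of Proposition~\ref{prop:C}}

For (C1), let $\beta_k:=\lim_{r\downarrow0}r^{-m}B_k(ry)$ and
$\Delta_k(\delta):=\sup_{r\le\delta}|r^{-m}B_k(ry)-\beta_k|$. By dominated
convergence, $\E\beta_0=H_0(y)$ and $\E\Delta_0(\delta)\to0$. Since
$N(r)\ge1/\alpha$ for $r\le1$, the maximum in \eqref{eq:C} is at most
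\[
  \sup_{\lambda\ge1/\alpha}\Bigl\{
  \Bigl|\frac1\lambda\sum_{1\le k\le t\lambda}\beta_k-tH_0(y)\Bigr|
  +\frac1\lambda\sum_{1\le k\le t\lambda}\Delta_k(\delta)\Bigr\}.
\]
By the ergodic theorem this tends almost surely to $t\,\E\Delta_0(\delta)$, which
proves \eqref{eq:C}.

For $C^m$ losses, expand $B_0(ry)$ in powers of $r$. If a coefficient of order
less than $m$ is nonzero, then the first such coefficient is positive, and
$r^{-m}B_0(ry)\to\infty$. By Fatou's lemma and Assumption~\ref{ass:H}, this has
probability zero. Taylor's theorem now gives both the almost sure limit and the
integrable bound.

For (C2), the mean of the average in \eqref{eq:C} is
$\lfloor tN(r)\rfloor N(r)^{-1}r^{-m}H(ry)$. It is uniformly close to $tH_0(y)$
when $\delta$ and $\alpha$ are small. Since $N(r)^{-1}r^{-m}=\alpha r^{-2}$ and
$N(r)\le N$, the expected maximum of the centered averages is at most
\[
  \sum_{r\in\mathcal R(\delta)}\frac\alpha{r^2}\,\omega(\delta\norm y)\,
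  r\norm y\,b(tN)
  \le C\omega(\delta\norm y)\sum_{r\in\mathcal R(\delta)}\frac sr
  \le2C\omega(\delta\norm y).
\]
This tends to zero with $\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

We omit $j$. Since the family is bounded, we may work on the event that all
$\norm{y_k}\le R$. Choose a finite set $V\subset\Q^d$ whose convex hull contains
the ball of radius $R+3$, and put $\Lambda_k:=\sum_{v\in V}\phi_k(v)$. Then
$0\le\phi_k\le\Lambda_k$ on that ball. Hence, on the ball of radius $R+2$, all
subgradients of $\phi_k$ have norm at most $\Lambda_k$. Over a cell of length
$\eta$, the sum of the $\Lambda_k$ converges in probability to $C_R\eta$, where
$C_R=\sum_{v\in V}H_0(v)$. This bounds the oscillation of $A$ on every cell and
proves (i).

For (ii), take a small rational $\rho>0$, put $\eps=\rho^2$, and fix a finite
rational $\eps$-net of the ball of radius $R$. On a cell that is not rough, all
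the points $y_{k-1}$ lie within $2\eps$ of a single net point $y$. For each
signed coordinate vector $e$,
\[
  \rho\ip{p_k}e\le\phi_k(y_{k-1}+\rho e)-\phi_k(y_{k-1})
  \le\phi_k(y+\rho e)-\phi_k(y)+4\eps\Lambda_k .
\]
There are finitely many choices of the cell, of $y$ and of $e$. Summing over the
cell therefore gives
\[
  \sum_k\ip{p_k}e\le\eta\Bigl\{\frac{H_0(y+\rho e)-H_0(y)}\rho+4C_R\rho\Bigr\}
  +o_{\PP}(1).
\]
Use both signs of $e$ and the uniform continuity of $h_0$ on bounded sets. It
follows that $\sum_kp_k$ differs from the integral of $h_0(Y)$ over the cell by
at most $\eta\,\omega_R(\rho)+o_{\PP}(1)$, where $\omega_R(0+)=0$. On a rough
cell the difference is at most $C_R'\eta+o_{\PP}(1)$. Sum over the cells of
$[t_-,t]$. Let $j\to\infty$, then $\eta\downarrow0$ using \eqref{eq:rough}, and
then $\rho\downarrow0$.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}

By Euler's identity, every solution of $\dot u=-h_0(u)$ satisfies
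$\frac d{dt}\norm u^2=-2mH_0(u)\le-c\norm u^m$. Choose $T_*\ge1$ such that
$\norm{u(0)}\le1$ implies $\norm{u(T_*)}\le1/8$.

Suppose that no choice of $\eps_*$ and $F_*$ works. Take counterexamples with
tolerances $\eps_j\to0$ and finite sets $F_j\uparrow\Q^d$. Their functions
satisfy the hypothesis of Lemma~\ref{lem:avg} on $[0,T_*]$. Let $k_*$ be the
first index with $\norm{u_k}>2$, or $k_*=n$ if there is none. By
\eqref{eq:good}, $\max_k\phi_k(v)\to0$ for every rational $v$. So the steps up
to time $k_*$ tend to zero uniformly, and the points
$y_k:=u_{k\wedge k_*}+z_{k\wedge k_*}$ are bounded. Put $p_k=u_{k-1}-u_k$ for
$k\le k_*$, and choose any $p_k\in\partial\phi_k(y_{k-1})$ afterwards.

By Lemma~\ref{lem:avg}(i), along a subsequence $y_{\lfloor tN\rfloor}$ converges
uniformly to a continuous path $u$, and $k_*/N\to t_*$. By
Lemma~\ref{lem:avg}(ii), $\dot u=-h_0(u)$ on $[0,t_*]$. Hence
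$\norm{u(t_*)}\le1$, so for large $j$ the norm of $u_k$ never exceeds $2$. Then
$t_*=T_*$ and $\norm{u_n}\to\norm{u(T_*)}\le1/8$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:unique}}

With $v=Y-Z$, the equation becomes $\dot v=-h_0(v+Z)$. Carath\'eodory's theorem
gives local solutions. Monotonicity of $h_0$ gives forward uniqueness and the
bound $\frac d{dt}\norm v^2\le2\norm v\,\norm{h_0(Z)}$, which excludes
explosion. So $Y^{(T)}$ exists and is a measurable function of the increments of
$Z$ after time $-T$.

Let $Y$ be a steady solution and $\Delta:=Y-Y^{(T)}$. Then
\[
  \frac d{dt}\norm\Delta^2=-2\ip\Delta{h_0(Y)-h_0(Y-\Delta)}\le0 .
\]
By strict convexity and compactness, the right side is at most
$-c(K,\eps)<0$ whenever $\norm Y\le K$ and $\eps\le\norm\Delta\le K$. Let
$\eta_K:=\sup_u\PP(\norm{Y(u)}>K)$. With probability at least $1-3\eta_K$, we
have $\norm{Y(-T)}\le K$, and also $\norm Y\le K$ on at least half of $[-T,t]$.
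On this event $\norm{\Delta(t)}\le\eps$ as soon as $c(K,\eps)(T+t)>2K^2$. Let
$T\to\infty$ and then $K\to\infty$. Stationarity follows because
$Y^{(T-u)}(\cdot+u)$ and $Y^{(T)}$ have the same law.\qed

\subsection{Proof of Lemma~\ref{lem:lamperti}}

The limit $Z$ has stationary increments, so $\PP(Z(t_0)\ne0)>0$ for some
$t_0>0$. Fix $c>0$. The process $S_{\lfloor c\lambda\cdot\rfloor}$ converges to
$Z(c\,\cdot)$ when divided by $b(\lambda)$, and to $Z$ when divided by
$b(c\lambda)$. Both limits are nonzero. By convergence of types,
$b(c\lambda)/b(\lambda)$ has a limit in $(0,\infty)$. By
\cite[Theorem~1.4.1]{BGT} this limit is $c^\gamma$ for some $\gamma$, and
$Z(c\,\cdot)$ has the law of $c^\gamma Z$.

Right continuity at zero forces $\gamma>0$. The ergodic theorem gives
$S_n/n\to0$, so $b(\lambda)=o(\lambda)$ and $\gamma\le1$. Finally, a regularly
varying function of positive index is asymptotic to a continuous strictly
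increasing one \cite[Sections~1.5 and~1.8]{BGT}.\qed

\section{Proof of Theorem~\ref{thm:quadratic}(b)}\label{app:counter}

We add independent, rarely active square waves to a simple random walk. An
observation of any given length is unlikely to detect any of them. The steady
state, however, responds to many of them at once.

\paragraph{Construction.}
For $i\ge1$ set
\[
  T_i:=\tw_{2i+2},\qquad K_i:=8^{T_i},\qquad q_i:=4^iK_i^2,\qquad
  p_i:=\psi_0(T_{i+1}).
\]
Then $q_i\le\sqrt{T_{i+1}}$. The $p_i$ decrease to zero, and
$\sum_ip_i=\infty$ because $\psi_0$ is monotone. Split the indices into
consecutive finite groups $\mathcal I_g$ with $\sum_{i\in\mathcal I_g}p_i\ge g$.
Choose increasing integers $N_g\ge\max_{i\in\mathcal I_g}q_i$. When
$i\in\mathcal I_g$ we write $N=N_g$.

Let $\ell_i:=2q_iT_iN$, and choose a prime $P_i\in[\ell_i/p_i,2\ell_i/p_i]$.
These primes are distinct, since $\ell_{i+1}>2\ell_i$. Define a $P_i$-periodic
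function $w_i$ on $\Z$ as follows. A period begins at height zero with $2q_i$
\emph{active segments} of length $T_iN$. In the first $N$ steps of each segment,
called a \emph{ramp}, $w_i$ moves linearly by $K_i\sqrt N$, alternately up and
down. Elsewhere $w_i$ is constant.

Take independent uniform phases $\theta_i\in\Z/P_i\Z$ and an independent
two-sided simple random walk $S^0$. Set
\[
  S^i_n:=w_i(n+\theta_i)-w_i(\theta_i),\qquad S:=\sum_{i\ge0}S^i,\qquad
  \xi_n:=S_{n-1}-S_n .
\]
For $i\ge1$ the increments of $S^i$ are centered and bounded by
$K_i/\sqrt N\le2^{-i}$. The rotation of $\prod_i\Z/P_i\Z$ is ergodic, and so is
its product with a Bernoulli shift. Thus $(\xi_n)$ is bounded, centered,
stationary and ergodic.

\paragraph{Donsker's theorem and the tail bound.}
Let $m_i(n):=\max_{0\le k\le n}|S^i_k|$ for $i\ge1$. We always have
\[
  m_i(n)\le K_i\min\{\sqrt N,n/\sqrt N\}\le K_i\sqrt n .
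\]
There are three ranges of $n$.
\begin{itemize}
\item If $n\ge q_iN$, then $m_i(n)\le2^{-i}\sqrt n$.
\item If $\sqrt{T_i}\,N<n<q_iN$, then
$\PP(m_i(n)\ne0)\le(\ell_i+n)/P_i\le2p_i$.
\item If $n\le\sqrt{T_i}\,N$, then $m_i(n)\ne0$ requires meeting a ramp. This
has probability at most $2q_i(N+n)/P_i\le2p_i/\sqrt{T_i}$.
\end{itemize}
The middle ranges for different $i$ are disjoint, because
$q_i\le\sqrt{T_{i+1}}$ and $N_g$ increases. Hence, for all $n$ and all
$i_0\ge1$,
\begin{equation}\label{eq:invisible}
  \PP\Bigl(\sum_{i\ge i_0}m_i(n)>2^{1-i_0}\sqrt n\Bigr)\le3p_{i_0}.
\end{equation}
Each of the finitely many walks $S^i$ with $1\le i<i_0$ is bounded. Therefore
$\max_{k\le n}|S_k-S^0_k|=o_{\PP}(\sqrt n)$, and $S$ obeys Donsker's theorem.

For $K\ge4$, let $i_0$ be the first index with $T_{i_0+1}>K$. Then
$p_{i_0}\le\psi_0(K)$ and $\sum_{1\le i<i_0}K_i\le K^{1/4}\le K/2$. Combining
\eqref{eq:invisible} with Kolmogorov's inequality for $S^0$ at level
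$K\sqrt n/4$ gives $\psi(K)\le3\psi_0(K)+16K^{-2}$. For $K<4$ this bound is
trivial.

\paragraph{The steady state.}
Take $\alpha=1/N_g$. The stationary solution is
\[
  X_0=\sum_{i\ge0}X^i,\qquad
  X^i:=\alpha\sum_{k\ge0}(1-\alpha)^k(S^i_{-k}-S^i_{-k-1}),
\]
and the summands $X^i$ are independent.

Let $i\in\mathcal I_g$, and suppose that time zero lies in the constant part of
an active segment. The past ramps contribute an alternating series to $X^i$.
Each term is at most half the previous one in absolute value, since
$(1-\alpha)^{T_iN}\le1/2$. The first term has absolute value at least
\[
  \alpha K_i\sqrt N\,(1-\alpha)^{T_iN}\ge K_i4^{-T_i}\sqrt\alpha
  =2^{T_i}\sqrt\alpha .
\]
So $|X^i|\ge2^{T_i-1}\sqrt\alpha$, and $X^i$ has the sign of the most recent
ramp. Each sign arises in this way with probability at least
$q_i(T_i-1)N/P_i\ge p_i/5$.

Let $\mathcal Q(V,\lambda):=\sup_x\PP(x\le V\le x+\lambda)$ and
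$\lambda_g:=\min_{i\in\mathcal I_g}2^{T_i-1}$. We have shown that
$\mathcal Q(X^i,\lambda_g\sqrt\alpha)\le1-p_i/5$ for $i\in\mathcal I_g$. The
Kolmogorov--Rogozin inequality \cite{Rogozin} states that, for independent
variables $V_i$ and an absolute constant $C$,
\[
  \mathcal Q\Bigl(\sum_iV_i,\lambda\Bigr)
  \le C\Bigl(\sum_i\{1-\mathcal Q(V_i,\lambda)\}\Bigr)^{-1/2}.
\]
Adding the remaining independent summands cannot increase $\mathcal Q$. Hence
\[
  \PP\bigl(|X_0|\le\lambda_g\sqrt\alpha/2\bigr)\le C\sqrt{5/g}\to0 .
\]
Since $\lambda_g\to\infty$, this completes the proof.\qed

\end{document}
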